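\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\tO{\widetilde{O}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contextual Bandits with Adversarial Linear Payoffs:\\
Optimal Regret in Low and High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual bandits with linear payoffs are often run with very long feature vectors, and with payoffs that change over time. We study $K$ arms whose $n$-dimensional features are drawn in each of $T$ rounds from an unknown distribution, while an adaptive adversary chooses the payoff vector. The best previous regret bound in polynomial time is $\tO(\min\{n^2\sqrt T,\sqrt{n^3T\log K}\})$. We develop a polynomial-time algorithm, Contextual Bandits via Leave-One-out estimation and Tilting (\texttt{CBLOT}), which needs no simulator, sparsity or eigenvalue condition. Its regret is $\tO(\sqrt{nT\log K})$, and $n$ may be replaced by an effective dimension. For payoff vectors of norm at most one, the regret is $\tO(K^{1/4}T^{3/4})$ however large $n$ is. For arm sets given by a linear optimization oracle, it is $\tO(n\sqrt T)$. All three rates are minimax optimal up to logarithmic factors. The same method gives regret $\tO(H^{9/2}\sqrt{nT\log K})$ in polynomial time for adversarial linear Markov decision processes with horizon $H$, bandit feedback and unknown transitions. The best previous polynomial-time rate for that problem was $T^{3/4}$.
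\end{abstract}

\section{Introduction}

In the multi-armed bandit problem of Robbins~\cite{robbins}, a learner repeatedly selects an arm and sees the payoff of that arm alone. In contextual bandits with linear payoffs, every arm also carries a feature vector in $\R^n$, and its mean payoff is a linear function of this vector~\cite{abe,chu}. The model is a standard one for advertising and recommendation, where $n$ can be as large as the number $T$ of rounds, or larger.

Yu, Lyu and King~\cite{cbrap} asked for an efficient algorithm whose regret stays small for dense, high-dimensional features. Their algorithm \texttt{CBRAP} projects the features to $m$ random dimensions. Its corrected analysis~\cite{yu} gives regret of order $m\sqrt T+\epsilon\sqrt m\,T$, where the projection error $\epsilon$ is of order at least $m^{-1/2}$. This bound is linear in $T$. Later sketching methods~\cite{kuz,wen} do better when the spectrum of the features decays. All these methods assume that the payoff vector never changes.

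In this paper, we pursue the same two goals, polynomial time and the right dependence on the dimension, when the payoff vector may change arbitrarily in every round. Some assumption on the contexts is then necessary, since otherwise the problem contains online learning of thresholds. Following~\cite{no,lwz1,emow}, we assume that the contexts are i.i.d.\ from an unknown distribution. The best polynomial-time bound known to us in this model is $\tO(\min\{n^2\sqrt T,\sqrt{n^3T\log K}\})$~\cite{emow}. It is vacuous once $n\ge T^{1/3}$.

The difficulty is that the usual payoff estimate requires the covariance of the played features. This matrix is unknown, and it moves with the policy. We use two ideas. First, a leave-one-out identity turns contexts that arrive \emph{later} into an estimate that is unbiased apart from a ridge term, even for heavy-tailed features. This requires the base policy to be frozen for about $\sqrt{nT}$ rounds, which would normally cost regret of order $T^{3/4}$. Second, we win that cost back. During the frozen period the learner draws two arms from the base policy, and an online regressor tilts the choice between them. The gain from tilting cancels the variance term caused by freezing.

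Our contributions are the following.
\begin{compactitem}
\item We prove regret $\tO(\sqrt{nT\log K})$ in polynomial time. The dimension can be replaced by an effective dimension, and for payoff vectors in the unit ball it can be removed, at the rate $\tO(K^{1/4}T^{3/4})$ (Theorem~\ref{thm:finite}).
\item We prove regret $\tO(n\sqrt T)$ in polynomial time when the arms are accessible only through linear optimization (Theorem~\ref{thm:oracle}). Standard lower bounds match all three rates (Proposition~\ref{prop:lower}).
\item We give what is, to our knowledge, the first polynomial-time algorithm with $\sqrt T$ regret for adversarial linear Markov decision processes (MDPs) with bandit feedback and no simulator (Theorem~\ref{thm:mdp}).
\end{compactitem}

\section{Preliminary and Related Work}

This section fixes notation, lists the known results that we use, describes the model and reviews earlier work.

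\subsection{Notations and Standard Tools}

We write $\|x\|_M=\sqrt{x^\top Mx}$, and $\clip_a$ for the projection onto $[-a,a]$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\tO$ hides powers of $\ln T$. Throughout, $T\ge3$, $K\ge2$, and
\[
\delta=T^{-8},\qquad B=C_0\ln T,\qquad R=\lceil C_0\ln T\rceil
\]
for a sufficiently large absolute constant $C_0$. Since $e^y\le1+y+y^2$ on $[-1,1]$, a random variable $g$ with $\eta|g-\E g|\le1$ satisfies
\begin{equation}\label{eq:soft}
0\le\eta^{-1}\ln\E e^{\eta g}-\E g\le\eta\Var(g).
\end{equation}
We use five published results.
\begin{compactenum}[(T1)]
\item Freedman's inequality~\cite{freedman}. If martingale differences $D_i$ satisfy $|D_i|\le a$ and their conditional variances sum to $W$, then $\Pr(|\sum_iD_i|>\sqrt{2v\alpha}+a\alpha,\ W\le v)\le2e^{-\alpha}$.
\item The Vovk--Azoury--Warmuth bound~\cite[Theorem 11.8]{cbl}. Let $|r_t|\le1$ and
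$f_t=u_t^\top(\lambda I+\sum_{s\le t}u_su_s^\top)^{-1}\sum_{s<t}r_su_s$. For every $w$,
\[
\textstyle\sum_t(f_t-r_t)^2\le\sum_t(\ip w{u_t}-r_t)^2+\lambda\|w\|^2+\ln\det(I+\lambda^{-1}\sum_tu_tu_t^\top).
\]
\item Contraction with an offset~\cite{meir}. For independent random signs $\sigma_t$, an $a$-Lipschitz function $\varphi$ and any function $F$,
$\E\sup_w[F(w)+\sum_t\sigma_t\varphi(\ip w{u_t})]\le\E\sup_w[F(w)+a\sum_t\sigma_t\ip w{u_t}]$.
\item Borell's lemma~\cite{borell}. If $x$ is log-concave, $q$ is a seminorm and $\Pr(q(x)\le a)\ge4/5$, then $\E e^{q(x)/(Ca)}\le2$. By Markov's inequality, it follows that $\E q(x)^2\le C\,\E[q(x)^2\one_{\mathcal W}]$ for every event $\mathcal W$ of probability at least $9/10$. By Chebyshev's inequality, it follows that a centered log-concave real variable $y$ has $\ln\E e^{\eta y}\le C\eta^2\Var(y)$ whenever $\eta^2\Var(y)\le c$.
\item If $U$ is uniform on a compact convex set in $\R^n$, every point $x$ of the set satisfies $(x-\E U)(x-\E U)^\top\preceq(n+1)^2\Cov(U)$~\cite[Theorem 4.1]{kls}.
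\end{compactenum}

\subsection{Contextual Bandits with Adversarial Linear Payoffs}

Let $\X$ be a subset of the unit ball of $\R^n$, and let $1\le S\le T$. A vector $\theta$ is \emph{admissible} if $\|\theta\|\le S$ and $|\ip x\theta|\le1$ for all $x\in\X$. A context is a compact set $A\subseteq\X$ of arms. Round $t$ has three steps:
\begin{compactenum}
\item an adversary who knows the whole past secretly chooses an admissible $\theta_t$;
\item a context $A_t$ is drawn from a fixed unknown distribution, independently of the past, and the learner chooses $a_t\in A_t$;
\item the learner sees a payoff $r_t\in[-1,1]$ with conditional mean $\ip{a_t}{\theta_t}$.
\end{compactenum}
The learner competes with all measurable policies $\pi^*$ that select $\pi^*(A)\in A$:
\[
Regret(T)=\sup_{\pi^*}\ \E\sum_{t=1}^T\ip{\pi^*(A_t)-a_t}{\theta_t}.
\]

\subsection{Reduced Dimension}

Our algorithm does not project the features. It has a sample size $N\le T/3$ and a ridge parameter $\lambda\ge T^{-8}$, and these determine how many dimensions it pays for. We call $m\ge1$ a \emph{reduced dimension} if
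\begin{equation}\label{eq:m}
\ln\det\big(I+(3N/\lambda)\,\E_{x\sim\nu}\,xx^\top\big)\le m
\end{equation}
for all distributions $\nu$ on $\X$. By Jensen's inequality, this also covers distributions on $\conv\X$. Both $n\ln(1+3N/\lambda)$ and $3N/\lambda$ are upper bounds on the left side.

\subsection{Related Work}

For a fixed payoff vector and oblivious contexts, the optimal regret is $\sqrt{nT}$ up to logarithmic factors~\cite{chu}. With no restriction on $n$, Abe and Long~\cite{abe} gave an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$; see also~\cite{fr}.

Neu and Olkhovskaya~\cite{no} obtained $\sqrt T$ regret against changing payoffs when the learner can sample from the context distribution. A kernel version appears in~\cite{nov}. We follow them in running exponential weights separately for each context and analyzing it at an independent context. Liu, Wei and Zimmert~\cite{lwz1} removed the simulator. They obtained $\tO(n^2\sqrt T)$ efficiently and $\tO(n\sqrt T)$ inefficiently. Van Erven et al.~\cite{emow} proved the bound quoted in the introduction, using only a linear optimization oracle. The algorithm of~\cite{bh} handles general policy classes, but needs a simulator and an oracle that optimizes over policies.

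The closest technique is that of Schneider and Zimmert~\cite{sz}. They obtain the optimal rate for sleeping bandits, where the arms are coordinate vectors, by using separate epochs to decouple the estimation of probabilities from the actions. Our estimator uses the leave-one-out symmetry familiar from~\cite{fw}. Its analysis uses forward and backward martingales, in the spirit of~\cite{lz}. Interleaving two learners to absorb a delay is due to~\cite{wo}. Negative variance terms are used for other purposes in~\cite{hzc}.

For adversarial linear MDPs with bandit feedback and no simulator, polynomial-time algorithms have reached the rates $T^{14/15}$~\cite{luo}, $T^{8/9}$~\cite{dai}, $T^{6/7}$~\cite{skm} and $T^{3/4}$~\cite{lwz2}. The rate $\sqrt T$ was known with an inefficient algorithm~\cite{lwz2}, or with full information~\cite{sckm}. Our extension combines the two ideas above with maximal values for unfamiliar actions~\cite{rmax}, soft value iteration~\cite{mnv} and fresh on-policy batches~\cite{onpg}.

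\section{The \texttt{CBLOT} Algorithm}

We first give an overview, and then define the three routines of the algorithm.

\subsection{Overview of \texttt{CBLOT}}

Algorithm~\ref{alg} divides time into epochs of $L=3N$ rounds, where $N$ is a multiple of $R$. Epoch $e$ has a frozen base policy $p_e$. During epoch $e+1$, the learner applies $p_e$ to the arriving contexts without playing the results. This yields $3N$ \emph{unlabeled samples} at no cost. They are combined with the payoffs of epoch $e$ to form a score $g_e(A,x)$, which is first used in epoch $e+2$.

\begin{algorithm}[!t]
\caption{\texttt{CBLOT}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $L=3N$, $\lambda$, a bonus rule $\beta$, and $\eta=c_0/L$ for a small constant $c_0$
\FOR{$e=1,2,\ldots$}
\STATE let $p_e(x\mid A)\propto\exp\big(\eta\sum_{j<e,\ j\equiv e\ (\mathrm{mod}\ 2)}g_j(A,x)\big)$ for $x\in A$
\FOR{each of the $L$ rounds $t$ of epoch $e$}
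\STATE observe $A_t$, and play one round of tilting with base policy $p_e$
\STATE if $e\ge2$, store an independent unlabeled sample from $p_{e-1}(\cdot\mid A_t)$
\ENDFOR
\STATE if $e\ge2$, form $g_{e-1}$ by Eqs.~\eqref{eq:Y} and~\eqref{eq:g}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Tilting, Estimation and Testing}

\paragraph{Tilting.} In round $t$, draw $x_t$ and $x_t'$ independently from the base policy at $A_t$. Put $u_t=(x_t-x_t')/2$, and toss a fair coin $\xi_t\in\{0,1\}$. If $\xi_t=1$, play $x_t$. If $\xi_t=0$, play $x_t$ with probability $(1+f_t(u_t))/2$ and $x_t'$ otherwise. Here
\[
f_t(u)=\clip_1\Big(u^\top\big(\lambda I+uu^\top+\textstyle\sum_{s<t}\xi_su_su_s^\top\big)^{-1}\sum_{s<t}\xi_sr_su_s\Big),
\]
and the sums run over the current epoch. The function $f_t$ is odd.

\paragraph{Estimation.} Let $z_1,\ldots,z_{2N}$ be the first $2N$ unlabeled samples. Put $G_i=\lambda I+\sum_{k\le i}z_kz_k^\top$ and $\omega=\sum_{i=N+1}^{2N}1/i\in[1/2,1]$. We estimate the sum $\Theta=\sum_t\theta_t$ over the epoch by
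\begin{equation}\label{eq:Y}
Y=\frac2\omega\sum_t\xi_tr_t\sum_{i=N+1}^{2N}(G_{i-1}+x_tx_t^\top)^{-1}x_t .
\end{equation}
We abbreviate $\|x\|_*=\|x\|_{G_N^{-1}}$.

\paragraph{Testing.} Split the other $N$ unlabeled samples into $R$ blocks of equal size. A block with Gram matrix $G=\lambda I+\sum zz^\top$ \emph{covers} $x$ if $\|x\|_{G^{-1}}\le\tau$. We call $x$ \emph{familiar} if at least half of the blocks cover it. In Algorithm~\ref{alg} we take $\tau=1/B$, and the score is
\begin{equation}\label{eq:g}
g(A,x)=\beta(A,x)+\begin{cases}\clip_{3L}\ip xY&\text{if $x$ is familiar,}\\ L&\text{otherwise.}\end{cases}
\end{equation}
The bonus $\beta\in[0,L]$ offsets the ridge bias and is specified in Theorem~\ref{thm:finite}.

To evaluate $p_e$ at a new context, the learner replays the stored scores. The total time is therefore polynomial in $n$, $K$ and $T$.

\section{Theoretical Analysis}

\subsection{One Epoch}

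The three lemmas below concern one epoch with a fixed base policy $p$. Let $\mu$ be the law of an arm drawn from $p$ at a random context. We allow any number $L\in[N,3N]$ of rounds and any $\tau\le1$. The $3N$ unlabeled samples are i.i.d.\ from $\mu$ and independent of these rounds, including the vectors $\theta_t$. In Algorithm~\ref{alg} this holds conditionally on the history before the epoch, because the unlabeled samples come from later contexts. We write $z$ for one further independent draw from $\mu$, and define
\[
\Lambda=\frac\lambda\omega\sum_{i=N+1}^{2N}\frac{G_i^{-1}}i,\qquad Z=Y-\Theta+\Lambda\Theta .
\]
Thus $Z$ is the noise of the estimate, and $\Lambda\Theta$ is its ridge bias.

\begin{lma}\label{lma:est}
We have $\E Z=0$ and $\|Y\|\le T^6$. For each fixed $x$ in the unit ball,
\begin{equation}\label{eq:tail}
\Pr\big(|\ip xZ|>BL\|x\|_*\big)\le\delta/2,\qquad
|\ip x{\Lambda\Theta}|\le LS\min\{1,\sqrt\lambda\|x\|_*\}.
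\end{equation}
If $\lambda\ge1$, then also $\E\ip z{\Lambda\Theta}^2\le4L^2S^2\lambda/N$.
\end{lma}

\begin{proof}
\emph{Mean and bias.} Given the rounds before $t$ and $\theta_t$, the vectors $z_1,\ldots,z_{i-1},x_t$ are i.i.d. By symmetry, the conditional mean of $2\xi_tr_t(G_{i-1}+x_tx_t^\top)^{-1}x_t$ is
\[
\E[G_i^{-1}z_iz_i^\top]\,\theta_t=i^{-1}(I-\lambda\E G_i^{-1})\,\theta_t .
\]
Summing over $i$ and $t$ gives $\E Z=0$, since $\Lambda$ and $\Theta$ are independent.

For $G\succeq\lambda I$ we have $(G+yy^\top)^{-1}y=G^{-1}y/(1+\|y\|_{G^{-1}}^2)$, whose norm is at most $1/(2\sqrt\lambda)$. Hence $\|Y\|\le2LN/\sqrt\lambda\le T^6$. The second bound in Eq.~\eqref{eq:tail} holds because $\Lambda$ is an average of the matrices $\lambda G_i^{-1}\preceq I$, and $\lambda|x^\top G_i^{-1}\Theta|\le\sqrt\lambda\|x\|_*\|\Theta\|$.

If $\lambda\ge1$, put $G'=G_i+zz^\top$, so that $|z^\top G_i^{-1}\Theta|\le2|z^\top G'^{-1}\Theta|$. By symmetry among the $i+1$ samples,
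\[
\E(\lambda z^\top G'^{-1}\Theta)^2\le\lambda^2\,\E\|\Theta\|_{G'^{-1}}^2/(i+1)\le\lambda L^2S^2/N .
\]
Jensen's inequality now gives the last claim.

\emph{Variance.} Fix $x\ne0$ and $\alpha\ge1$. All sums over $i$ run from $N+1$ to $2N$. Put $s_i=\|x\|_{G_i^{-1}}$, $s=s_N$, and
\[
c_i(y)=x^\top(G_{i-1}+yy^\top)^{-1}y,\qquad v=\sum_i\E_z\,c_i(z)^2 .
\]
The Sherman--Morrison formula gives $|c_i(y)|\le s$ and $c_i(z_i)^2\le s_{i-1}^2-s_i^2$. So the variables $W_i=c_i(z_i)^2/s^2$ lie in $[0,1]$ and sum to at most one. Condition on $z_1,\ldots,z_N$. Since $e^{-w}\le1-w/2$ on $[0,1]$, we have $\E\exp(v/(2s^2)-\sum_iW_i)\le1$. Therefore
\begin{equation}\label{eq:v}
\Pr(v>4\alpha s^2)\le e^{-\alpha}.
\end{equation}

\emph{Forward martingale.} Fix an admissible $\theta$, and put
\[
X_i=c_i(z_i)\ip{z_i}\theta=x^\top G_i^{-1}z_iz_i^\top\theta,\qquad F(\theta)=\sum_i\E_z[c_i(z)\ip z\theta].
\]
Given $z_1,\ldots,z_N$, the difference $\sum_iX_i-F(\theta)$ is a martingale sum with increments at most $2s$ and total conditional variance at most $v$. By (T1), the event that it exceeds $C\alpha s$ in absolute value while $v\le4\alpha s^2$ has probability at most $2e^{-\alpha}$.

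\emph{Backward martingale.} Let $\mathcal G_i$ be generated by the multiset $\{z_1,\ldots,z_i\}$ and by $z_{i+1},\ldots,z_{2N}$. These $\sigma$-algebras grow as $i$ decreases. The variable $X_i$ is $\mathcal G_{i-1}$-measurable, and $s_i$ is $\mathcal G_i$-measurable. Given $\mathcal G_i$, the sample $z_i$ is uniform on the multiset, so
\[
\E[X_i\mid\mathcal G_i]=i^{-1}x^\top(I-\lambda G_i^{-1})\theta,\qquad
\E[X_i^2\mid\mathcal G_i]\le s_i^2/i,\qquad|X_i|\le s_i .
\]
For a deterministic $\sigma$, apply (T1) to the differences $\one\{s_i\le\sigma\}(X_i-\E[X_i\mid\mathcal G_i])$. Their sum is at most $C\alpha\sigma$ in absolute value, except with probability $2e^{-\alpha}$. When $s\le\sigma$, all the indicators equal one. Since $\|x\|/\sqrt{\lambda+N}\le s\le\|x\|/\sqrt\lambda$, one of $O(\ln T)$ fixed dyadic values of $\sigma$ lies in $[s,2s]$. Combining the two martingales, we obtain
\begin{equation}\label{eq:F}
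|F(\theta)-\omega\ip x{\theta-\Lambda\theta}|\le C\alpha s
\end{equation}
whenever $v\le4\alpha s^2$, except with probability $Ce^{-\alpha}\ln T$. The vectors $\theta_t$ are independent of the unlabeled samples, so we may apply this to each of them.

\emph{Labeled rounds.} Now condition on the unlabeled samples. The variables
\[
D_t=2\xi_tr_t\sum_ic_i(x_t)-F(\theta_t)
\]
are martingale differences with $|D_t|\le3Ns$ and conditional variances at most $2Nv$. If $v\le4\alpha s^2$, then (T1) and $N\le L$ give $|\sum_tD_t|\le C\alpha Ls$, except with probability $2e^{-\alpha}$. Finally,
\[
\omega\ip xZ=\sum_tD_t+\sum_t\big(F(\theta_t)-\omega\ip x{\theta_t-\Lambda\theta_t}\big).
\]
By Eqs.~\eqref{eq:v} and~\eqref{eq:F}, we have $|\ip xZ|\le C\alpha Ls$ except with probability $CLe^{-\alpha}\ln T$. Taking $\alpha$ to be a large multiple of $\ln T$ completes the proof.
\end{proof}

We call $x$ \emph{accurate} if it is familiar, $\|x\|_*\le\tau$, and $|\ip xZ|\le BL\|x\|_*$.

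\begin{lma}\label{lma:test}
Each fixed $x$ is familiar but not accurate with probability at most $\delta$, and $\E[\one\{x\text{ familiar}\}Z]=0$. Moreover,
\[
\E\min\{1,\|z\|_*^2\}\le2m/N,\qquad\Pr(z\text{ is not familiar})\le4mR/(\tau^2N).
\]
\end{lma}

\begin{proof}
Let $q$ be the probability that one block covers $x$. Then $x$ is familiar with probability at most $2^Rq^{R/2}$. The matrix $G_N$ dominates the Gram matrices of $R$ further independent blocks, so $\Pr(\|x\|_*>\tau)\le(1-q)^R$. The two events are independent, and $2\sqrt q(1-q)\le4/5$. Both therefore occur with probability at most $(4/5)^R\le\delta/2$. Lemma~\ref{lma:est} then gives the first claim. The second holds because the test blocks are independent of $Z$.

For $j\le N$, the inequality $\min\{1,w\}\le2w/(1+w)$ and symmetry give
\[
\E\min\{1,\|z\|_{G_j^{-1}}^2\}\le2\,\E\|z_{j+1}\|_{G_{j+1}^{-1}}^2=\frac{2\,\E\tr(I-\lambda G_{j+1}^{-1})}{j+1}\le\frac{2m}j .
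\]
The last step uses $w/(1+w)\le\ln(1+w)$ and Eq.~\eqref{eq:m}. Taking $j=N$ gives the third claim. Taking $j=N/R$ shows that a block fails to cover $z$ with probability at most $2mR/(\tau^2N)$. Markov's inequality for the fraction of failing blocks gives the last claim.
\end{proof}

The next lemma shows that tilting earns a variance term. Define
\[
\Gamma=\E\sum_t\ip{a_t-z}{\theta_t},\qquad W=\E_A\Var_{x\sim p(\cdot\mid A)}\ip x\Theta ,
\]
where $A$ is an independent context. Thus $\Gamma$ is the expected gain over the base policy.

\begin{lma}\label{lma:tilt}
We have $\Gamma\ge\E W/(64L)-3m-\lambda S^2$.
\end{lma}

\begin{proof}
Exchanging $x_t$ and $x_t'$ preserves $x_t-u_t$ and changes the sign of $u_t$. Hence, given the past and $\theta_t$, every odd function $f$ satisfies $\E[f(u_t)\ip{x_t}{\theta_t}]=\E[f(u_t)\ip{u_t}{\theta_t}]$. The conditional gain in round $t$ is $\frac12\E[f_t(u_t)\ip{u_t}{\theta_t}]$. It follows that $\Gamma=\E\sum_t\xi_tr_tf_t(u_t)$.

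The vectors $u_t$ are i.i.d. Put $\Sigma=\E u_tu_t^\top$ and $M=L\Sigma+\lambda I$, so that $W=2\|\Theta\|_\Sigma^2$. Since $u_tu_t^\top\preceq(x_tx_t^\top+x_t'x_t'^\top)/2$, Eq.~\eqref{eq:m} bounds both $L\tr(\Sigma M^{-1})$ and $\ln\det(I+\lambda^{-1}\sum_tu_tu_t^\top)$ by $m$.

Apply (T2) to the rounds with $\xi_t=1$, with $w=\Theta/(8L)$. Clipping only reduces the square loss, so
\begin{equation}\label{eq:vaw}
2\sum_t\xi_tr_tf_t(u_t)\ge2\Big\langle w,\sum_t\xi_tr_tu_t\Big\rangle-\sum_t\ip w{u_t}^2-\lambda\|w\|^2-m .
\end{equation}
The vector $w$ depends on the data, so we bound the right side uniformly in $w$.

By the same exchange, $\sum_t\xi_tr_tu_t=\frac12\Sigma\Theta+\zeta$, where $\zeta$ is a martingale sum with $\E\|\zeta\|_{M^{-1}}^2\le m$. Also $2\ip w\zeta\ge-\|w\|_M^2-\|\zeta\|_{M^{-1}}^2$. Next let $\varphi(y)=\min\{y^2,1\}$, which is $2$-Lipschitz. Symmetrization and (T3) give
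\begin{align*}
&\E\sup_{w'}\Big[\sum_t\big(\varphi(\ip{w'}{u_t})-\E\varphi(\ip{w'}{u_t})\big)-\|w'\|_M^2\Big]\\
&\qquad\le2\,\E\sup_{w'}\Big[2\Big\langle w',\sum_t\sigma_tu_t\Big\rangle-\tfrac12\|w'\|_M^2\Big]
=4\,\E\Big\|\sum_t\sigma_tu_t\Big\|_{M^{-1}}^2\le4m .
\end{align*}
Since $|\ip w{u_t}|\le1$, this implies $\E\sum_t\ip w{u_t}^2\le2\E\|w\|_M^2+4m$. Substituting in Eq.~\eqref{eq:vaw},
\[
2\Gamma\ge\E\big[\ip w{\Sigma\Theta}-4\|w\|_M^2\big]-6m\ge\frac{\E\|\Theta\|_\Sigma^2}{16L}-\lambda S^2-6m . \qedhere
\]
\end{proof}

\subsection{Finitely Many Arms}

In each theorem below, the epoch length is rounded up so that $R$ divides $N$. We may assume that the claimed bound is smaller than the trivial bound by a large constant factor. Then rounding changes only constants, and one epoch fits into $T$ rounds.

\begin{thm}\label{thm:finite}
Suppose that every context has at most $K$ arms. Run \texttt{CBLOT} with $L=(mT\ln^3T/\ln K)^{1/2}$, where $m$ is given below.
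\begin{compactenum}[(a)]
\item Let $m\ge1$ be an upper bound on $\sup_\nu\ln\det(I+TS^2\E_\nu xx^\top)$, over distributions $\nu$ on $\X$. With $\lambda=L/(TS^2)$ and $\beta(A,x)=LS\sqrt\lambda\min\{1,\|x\|_*\}$,
\[
Regret(T)\le C\sqrt{mT\ln K}\,\ln^{3/2}T .
\]
In particular, $m=n\ln(1+T^3)$ gives $Regret(T)\le C\sqrt{nT\ln K}\,\ln^2T$.
\item Let $S=1$, $m=(KT/(\ln K\ln^3T))^{1/2}$ and $\kappa=(Km)^{-1/2}$. With $\lambda=L/m$ and $\beta(A,x)=L\min\{1,\kappa/p_e(x\mid A)\}$, for every $n$,
\[
Regret(T)\le C(K\ln K)^{1/4}(T\ln T)^{3/4}.
\]
\end{compactenum}
\end{thm}

\begin{proof}
In both cases Eq.~\eqref{eq:m} holds. In case (b), the convention above gives $m\ge1$ and $\lambda\ge1$. Put $\epsilon=\sqrt{m/T}$ in case (a) and $\epsilon=\sqrt{K/m}$ in case (b).

Fix a policy $\pi^*$. Let $A$ be a context independent of the whole run, let $x^*=\pi^*(A)$, and let $z_e\sim p_e(\cdot\mid A)$. Since $A_t$ is independent of $\theta_t$, the regret against $\pi^*$ is at most
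\begin{equation}\label{eq:decomp}
2L+\sum_e\big(\E\ip{x^*-z_e}{\Theta_e}-\Gamma_e\big).
\end{equation}
The sum runs over the complete epochs. To define the last score, we imagine further contexts after round $T$.

Put $\Delta_e(x)=g_e(A,x)-\ip x{\Theta_e}$. We have $g_e\in[-3L,4L]$ and $|\Delta_e|\le5L$. For each parity of $e$, the logarithms of the normalizing constants of $p_e(\cdot\mid A)$ telescope. Eq.~\eqref{eq:soft} therefore gives
\begin{equation}\label{eq:hedge}
\sum_e\E\ip{x^*-z_e}{\Theta_e}\le\frac{2\ln K}\eta+\sum_e\E\big[\Delta_e(z_e)-\Delta_e(x^*)+2\eta\Delta_e(z_e)^2+2\eta W_e\big].
\end{equation}
We bound the terms of one epoch and drop the index $e$.

Let $\psi(x)=\one\{x\text{ accurate}\}|\ip x{\Lambda\Theta}|$. In both cases Eq.~\eqref{eq:tail} gives $\psi\le L$. An accurate $x$ therefore has $|\ip xY|\le3L$, and its score is not clipped. By Lemma~\ref{lma:test}, $\|Y\|\le T^6$ and $\|\Lambda\Theta\|\le T^2$, each fixed $x\in A$ satisfies
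\begin{equation}\label{eq:Delta}
\E[\beta(A,x)-\psi(x)]-2\ \le\ \E\Delta(x)\ \le\ \E[\beta(A,x)+\psi(x)]+2L\Pr(x\text{ not familiar})+2 .
\end{equation}
We claim that
\begin{equation}\label{eq:bonus}
\E[\beta(A,z)+\psi(z)]\le CL\epsilon,\qquad\E[\psi(x^*)-\beta(A,x^*)]\le CL\epsilon .
\end{equation}

In case (a), we have $\psi\le\beta$ pointwise, and $\E\beta(A,z)\le LS\sqrt{2\lambda m/N}\le3L\epsilon$ by Lemma~\ref{lma:test}.

In case (b), we have $\E\beta(A,z)\le L\kappa K=L\epsilon$, and $\E\psi(z)^2\le12L^2/m$ by Lemma~\ref{lma:est}. For $y\in[0,1]$ and $q>0$ we have $y\le\min\{1,\kappa/q\}+qy^2/\kappa$. Take $y=\psi(x^*)/L$ and $q=p(x^*\mid A)$. Then
\[
\E[\psi(x^*)-\beta(A,x^*)]\le\frac{\E[p(x^*\mid A)\psi(x^*)^2]}{\kappa L}\le\frac{\E\psi(z)^2}{\kappa L}\le12L\epsilon .
\]
This proves Eq.~\eqref{eq:bonus}.

When $z$ is accurate, $|\Delta(z)|\le\beta(A,z)+\psi(z)+BL\min\{1,\|z\|_*\}$. Lemma~\ref{lma:test} and Eq.~\eqref{eq:bonus} thus give
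\[
\E\Delta(z)^2\le CL(B^2Rm+L\epsilon).
\]
Together with Eq.~\eqref{eq:Delta}, they also give $\E[\Delta(z)-\Delta(x^*)]\le C(B^2Rm+L\epsilon)$. If $c_0\le1/128$, Lemma~\ref{lma:tilt} yields
\[
2\eta\,\E W-\Gamma\le3m+\lambda S^2 .
\]
This is the step at which tilting pays for freezing the policy. In both cases $\lambda S^2\le m+L\epsilon$. Combining Eqs.~\eqref{eq:decomp} and~\eqref{eq:hedge}, we get
\[
Regret(T)\le C\big(L\ln K+(T/L)\,m\ln^3T+T\epsilon\big).
\]
Substituting the parameters proves both bounds.
\end{proof}

\subsection{Arms Given by Linear Optimization}

We now assume that each $\conv A_t$ is a rational polytope of polynomial bit complexity, given by a linear optimization oracle. The number of arms is unrestricted. To play a point of $\conv A$, the learner plays a random arm with that mean. As in~\cite{hk}, we use continuous exponential weights. The test is applied to whole contexts, so that the scores stay linear.

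Let $q_e(\cdot\mid A)$ have density proportional to
\[
\exp\Big(\eta\sum_{j<e,\ j\equiv e\ (\mathrm{mod}\ 2)}\chi_j(A)\ip x{Y_j}\Big)
\]
with respect to the uniform distribution on $\conv A$. The base policy $p_e(\cdot\mid A)$ is the law of $(1-1/T)y+U/T$, where $y\sim q_e(\cdot\mid A)$ and $U$ is independent and uniform on $\conv A$. Both laws are log-concave. We set $\chi_j(A)=1$ if $R$ independent draws from $p_j(\cdot\mid A)$ are all familiar in epoch $j$, and $\chi_j(A)=0$ otherwise. These draws are made afresh for each arriving context. Formally, we regard their random seed as part of the context.

\begin{thm}\label{thm:oracle}
With $\lambda=T^{-8}$ and $L=\sqrt T\ln^2T$, this version of \texttt{CBLOT} runs in oracle-polynomial time and satisfies $Regret(T)\le Cn\sqrt T\ln^3T$.
\end{thm}

\begin{proof}
Linear optimization gives polynomial-time access to the affine hull, to membership, and to decompositions into vertices~\cite{gls}. The distributions above can then be sampled in polynomial time, with any inverse-polynomial error in total variation~\cite{lv}. Only polynomially many samples are drawn, so we may analyze exact sampling at an additive cost of $O(1)$.

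We may assume $n\le T$, and we take $m=n\ln(1+T^9)$. Eq.~\eqref{eq:decomp} still holds. Let $\bar y_e$ be the mean of $q_e(\cdot\mid A)$, and put
\[
\Psi_e=\eta^{-1}\ln\E_{y\sim q_e}\exp\big(\eta\chi_e\ip{y-\bar y_e}{Y_e}\big).
\]
The set $(1-T^{-7})x^*+T^{-7}\conv A$ has uniform measure at least $T^{-7n}$, and $\sum_e\|Y_e\|\le T^7$. Telescoping the normalizing constants for each parity gives
\begin{equation}\label{eq:cont}
\sum_e\chi_e\ip{x^*-\bar y_e}{Y_e}\le14n\eta^{-1}\ln T+4+\sum_e\Psi_e .
\end{equation}

Fix an epoch, and write $p=p_e(\cdot\mid A)$ and $q=q_e(\cdot\mid A)$. Let $\mathcal B$ be the event that $\chi=1$ while the accurate points have $p$-measure below $9/10$. On $\mathcal B$, either the familiar points have measure below $19/20$, or the familiar but inaccurate points have measure above $1/20$. Hence $\Pr(\mathcal B)\le(19/20)^R+20\delta\le21\delta$. The event $\mathcal B$ thus contributes $O(1)$ to the expectations of $\Psi$ and of $\ip{x^*-\bar y}{\Lambda\Theta}$.

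Suppose that $\chi=1$ and $\mathcal B$ fails. Accurate points satisfy $\|x\|_*\le1$, $|\ip xZ|\le BL\|x\|_*$ and $|\ip xY|\le3L$. So (T4) gives
\[
\E_p\|x\|_*^2\le C,\qquad\E_p\ip xZ^2\le CB^2L^2\,\E_p\min\{1,\|x\|_*^2\},\qquad\E_p\ip xY^2\le CL^2 .
\]
Since $\Cov(p)\succeq T^{-2}\Cov(U)$, the first bound and (T5) imply $\|x\|_*\le CnT$ for \emph{every} $x\in\conv A$. By Eq.~\eqref{eq:tail}, $|\ip x{\Lambda\Theta}|\le C$ on $\conv A$. Also $\Var_q\ip yY\le4\Var_p\ip xY\le CL^2$. For small $c_0$, (T4) therefore gives
\[
\Psi\le C\eta\Var_p\ip xY\le C\eta\big(\Var_p\ip x\Theta+\E_p\ip xZ^2+1\big).
\]
By Lemma~\ref{lma:test}, we conclude that $\E\Psi\le C\eta\,\E W+CB^2m$.

Given the history before the epoch, $(\chi,x^*,\bar y)$ is independent of $Z$. Thus $\E[\chi\ip{x^*-\bar y}Z]=0$. Moreover $|\ip{\bar y-\E_px}\Theta|\le2L/T$, and $\Pr(\chi=0)\le4mB^2R^2/N$ by Lemma~\ref{lma:test}. Hence
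\[
\E\ip{x^*-z}\Theta\le\E[\chi\ip{x^*-\bar y}Y]+CB^2R^2m .
\]
For small $c_0$, Lemma~\ref{lma:tilt} again cancels the term $C\eta\,\E W$. Eqs.~\eqref{eq:decomp} and~\eqref{eq:cont} give
\[
Regret(T)\le C\big(Ln\ln T+(T/L)\,n\ln^5T\big). \qedhere
\]
\end{proof}

\subsection{Adversarial Linear MDPs}

Consider $T$ episodes of $H$ steps, with $K$ actions and a fixed unknown initial distribution. The features $\phi_h(s,a)$ are known and lie in the unit ball of $\R^n$. The transition kernels $P_h$ are unknown and linear~\cite{jin}: for every bounded function $v$,
\[
(P_hv)(s,a)=\ip{\phi_h(s,a)}{w_h(v)},\qquad\|w_h(v)\|\le S\|v\|_\infty .
\]
The payoff at step $h$ of episode $t$ is drawn independently from a distribution on $[-1,1]$ that depends on $(t,h,s,a)$. Its mean is $\ip{\phi_h(s,a)}{\theta_{t,h}}$, with $\|\theta_{t,h}\|\le S\le T$. These distributions are arbitrary but fixed in advance. The learner sees only its own trajectories and payoffs. Regret is measured against the best fixed policy.

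An epoch now consists of $N$ groups of $5H$ consecutive episodes. It has a frozen policy $\pi=\pi_e$, and $\pi_1$ is uniform. In each group, an independent uniformly random permutation assigns five episodes to each step $h$. Three of them are \emph{unlabeled}, one is \emph{labeled}, and one is \emph{tilted}. The first four follow $\pi$. The tilted episode follows $\pi$ except at step $h$, where it plays one round of tilting. The payoff given to the tilting routine is the total payoff from step $h$ onwards, divided by $H$. Each step and each epoch has its own copy of that routine.

After the epoch, set $v_{H+1}=0$ and $b_h=3(H+1-h)$, and do the following for $h=H,\ldots,1$. Compute $Y$ from Eq.~\eqref{eq:Y} with fresh coins, using the step-$h$ features of the unlabeled and labeled episodes assigned to $h$. The label of an episode is $(r_h+v_{h+1}(s_{h+1}))/(3H)$. Run the test with $\tau=1/(3HB)$, and put
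\begin{gather*}
g_h(s,a)=\begin{cases}\clip_{b_h}\big(3H\ip{\phi_h(s,a)}Y/N\big)&\text{if $\phi_h(s,a)$ is familiar,}\\ b_h&\text{otherwise,}\end{cases}\\
v_h(s)=\frac1\eta\ln\sum_a\pi_{e,h}(a\mid s)\,e^{\eta g_h(s,a)},\qquad
\pi_{e+1,h}(a\mid s)=\pi_{e,h}(a\mid s)\,e^{\eta(g_h(s,a)-v_h(s))}.
\end{gather*}
All these functions can be evaluated at any state in time polynomial in $n$, $K$, $H$ and $T$.

\begin{thm}\label{thm:mdp}
Let $\lambda=T^{-8}$, $m=n\ln(1+T^9)$, $N=(HmT\ln^3T/\ln K)^{1/2}$ and $\eta=1/(2000H^2)$. The expected regret is at most $CH^{9/2}\sqrt{nT\ln K}\,\ln^2T$.
\end{thm}

\begin{proof}
Fix an epoch and condition on the history before it. Let $\bar\theta_h$ be the average of $\theta_{t,h}$ over the epoch. Let $\tilde\theta_h$ be its average over the $N$ labeled episodes assigned to $h$, so that $\E\tilde\theta_h=\bar\theta_h$. Write $J(\pi',\theta)$ for the value of a policy $\pi'$ under payoff vectors $\theta=(\theta_h)$. Write $\E_{\pi'}$ for the expectation over both the data and an independent trajectory of $\pi'$. Put
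\[
\Delta_h=g_h-\ip{\phi_h}{\tilde\theta_h}-P_hv_{h+1},\qquad\rho=H^2m\ln^3T/N .
\]

\emph{Estimation error.} Condition further on the assignment of episodes and on the data assigned to later steps. This fixes $v_{h+1}$, and $|v_{h+1}|\le b_{h+1}$. Lemmas~\ref{lma:est} and~\ref{lma:test} now apply with $L=N$ and the admissible vectors $(\theta_{t,h}+w_h(v_{h+1}))/(3H)$.

The target $\ip{\phi_h}{\tilde\theta_h}+P_hv_{h+1}$ has absolute value at most $b_h-2$. At an accurate feature $x$, the estimate differs from the target by at most $3H(B+S\sqrt\lambda)\|x\|_*\le6HB\|x\|_*\le2$. So it is not clipped, and its ridge bias is at most $3HT^{-3}$. At an unfamiliar feature, $0\le\Delta_h\le6H$. The remaining case has probability at most $\delta$. As in Eq.~\eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:mdperr}
\E\Delta_h(s,a)\ge-C/T\ \text{ for all }(s,a),\qquad\E_\pi\Delta_h\le CH\rho,\qquad\E_\pi\Delta_h^2\le CH^2\rho .
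\end{equation}

\emph{Comparison with a fixed policy.} For any policy $\pi'$ fixed before the epoch, telescoping along its trajectory gives
\begin{equation}\label{eq:tel}
\E v_1(s_1)-J(\pi',\bar\theta)=\sum_h\E_{\pi'}\big[v_h(s_h)-g_h(s_h,a_h)+\Delta_h(s_h,a_h)\big].
\end{equation}
At each $(h,s,a)$, the sum of $g_h-v_h=\eta^{-1}\ln(\pi_{e+1,h}/\pi_{e,h})$ over the epochs is at most $\eta^{-1}\ln K$. For a fixed comparator $\pi^*$, Eqs.~\eqref{eq:mdperr} and~\eqref{eq:tel} therefore give
\begin{equation}\label{eq:opt}
\sum_e\big(J(\pi^*,\bar\theta_e)-\E v_{e,1}(s_1)-CH/T\big)\le H\eta^{-1}\ln K .
\end{equation}

\emph{Comparison with the base policy.} Let $\gamma_h(s)=v_h(s)-\sum_a\pi_h(a\mid s)g_h(s,a)$, and let $\bar\gamma=\sum_h\E_\pi\gamma_h$. By Eq.~\eqref{eq:soft},
\[
0\le\gamma_h(s)\le\eta\Var_{a\sim\pi_h(\cdot\mid s)}g_h(s,a)\le9\eta H^2 .
\]
Eq.~\eqref{eq:tel} with $\pi'=\pi$ gives $\E v_1(s_1)-J(\pi,\bar\theta)\le\bar\gamma+CH^2\rho$.

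Let $\tilde Q_h$ and $\bar Q_h$ be the action-value functions of $\pi$ under $\tilde\theta$ and $\bar\theta$. Put $\sigma_h^2=\E_\pi\Var_{a\sim\pi_h(\cdot\mid s_h)}\bar Q_h(s_h,a)$. At each $(s,a)$, the value $\tilde Q_h$ has mean $\bar Q_h$. It is an average of $N$ independent variables in $[-H,H]$, one for each group. Hence $\E_\pi(\tilde Q_h-\bar Q_h)^2\le H^2/N$.

For fixed data, $(g_h-\tilde Q_h)(s,a)$ is the conditional mean of $\sum_{k>h}\gamma_k+\sum_{k\ge h}\Delta_k$ along a trajectory of $\pi$ through $(s,a)$. Since $0\le\sum_k\gamma_k\le9\eta H^3$, Jensen's inequality and Eq.~\eqref{eq:mdperr} give
\[
\E_\pi(g_h-\tilde Q_h)^2\le18\eta H^3\bar\gamma+CH^4\rho .
\]
Splitting $g_h=\bar Q_h+(\tilde Q_h-\bar Q_h)+(g_h-\tilde Q_h)$, we find
\[
\bar\gamma\le3\eta\sum_h\sigma_h^2+3\eta H\big(H^2/N+18\eta H^3\bar\gamma+CH^4\rho\big).
\]
The coefficient of $\bar\gamma$ on the right is $54\eta^2H^4\le1/2$. Therefore
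\begin{equation}\label{eq:base}
\E v_1(s_1)-J(\pi,\bar\theta)\le6\eta\sum_h\sigma_h^2+CH^3\rho .
\end{equation}

\emph{Gain from tilting.} Given the assignment, the tilted episodes of step $h$ form a contextual bandit with $N$ rounds and i.i.d.\ contexts $s_h$. The mean payoff in episode $t$ is $1/H$ times the action-value function of $\pi$ for that episode. This function is linear in $\phi_h$, with an admissible vector. Apply Lemma~\ref{lma:tilt}, multiply by $H$, and average over the assignment using convexity of the variance. These episodes gain at least $N\sigma_h^2/(64H)-4Hm$ over $\pi$.

Over the $5HN$ episodes of the epoch, the first term of Eq.~\eqref{eq:base} costs $30\eta HN\sum_h\sigma_h^2$. This is at most $N\sum_h\sigma_h^2/(64H)$, so the gains cancel it. An incomplete last epoch costs at most $10H^2N$. Adding $5HN$ times Eq.~\eqref{eq:opt}, the regret is at most
\[
C\big(H^4N\ln K+TH^3\rho\big)=C\big(H^4N\ln K+TH^5m\ln^3T/N\big).
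\]
The choice of $N$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

The following constructions are standard~\cite{abe,dhk,chu}. We record that they work with i.i.d.\ contexts and a constant payoff vector.

\begin{prop}\label{prop:lower}
Let $k=\min\{n,\lfloor\log_2K\rfloor\}$. If $T\ge nk$ and $S\ge\sqrt n$, the minimax regret is at least $c\sqrt{nkT}$. If $K\le T$, $n\ge\sqrt{KT}$ and $S=1$, it is at least $cK^{1/4}T^{3/4}$.
\end{prop}

\begin{proof}
In both cases the context is a uniformly random one of $M$ disjoint blocks of coordinates, and the payoffs are $\pm1$.

For the first bound, let $M=\lfloor n/k\rfloor$. The arms of a block are $\{\pm k^{-1/2}\}^k$. Each coordinate of $\theta$ in the blocks is $\pm\epsilon\sqrt k$ with a random sign, where $\epsilon=c\sqrt{M/T}$. Then all means lie in $[-1/2,1/2]$, and $\|\theta\|\le\sqrt n$. Flipping one sign changes the law of the history by at most $C\epsilon^2T/M$ in relative entropy. For small $c$, Pinsker's inequality shows that each sign of the played arm is wrong with probability at least $1/4$. The regret is therefore at least $Tk\epsilon/2$.

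For the second bound, let $M=\lfloor\sqrt{T/K}\rfloor$ and $T'=\lfloor T/M\rfloor$. Each block has $K$ coordinate vectors as arms. One of them, chosen at random, has mean $c\sqrt{K/T'}$, and the others have mean zero. Then $\|\theta\|\le1$. Each block appears at least $T'$ times with probability at least $1/2$. Its first $T'$ appearances cost $\Omega(\sqrt{KT'})$ by the proof of~\cite[Theorem 5.1]{acfs}. Summing over the blocks gives the claim.
\end{proof}

With $K=2^n$, the first construction is a hypercube, on which linear optimization is easy. So Theorem~\ref{thm:oracle} is also optimal up to logarithmic factors.

\section{Discussions}

With i.i.d.\ contexts, the three rates above are the same, up to logarithmic factors, as when the payoff vector is constant and the context distribution is known. This includes the regime $T\ll n$ that motivated \texttt{CBRAP}. There, a reduced dimension of about $\sqrt{KT}$ gives the optimal sublinear regret without sparsity.

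Our results have limits. The bounds hold in expectation against a fixed policy, and we have not optimized the logarithmic factors or the degree of the running time. Theorem~\ref{thm:oracle} does not improve when $\log K$ is much smaller than $n$, so the rate $\sqrt{nT\log K}$ with only a linear optimization oracle is not proved here. Theorem~\ref{thm:mdp} assumes an oblivious adversary, and we do not claim that its power of $H$ is optimal.

\end{document}
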